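# Operator Gill–Massar Bound: An Attainable Bayesian Lower Bound Beyond Qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian Gill–Massar (B-GM) bound of Zhao, Yamagata and Suzuki equals the optimal Bayes risk for qubits, but it is generally loose in higher dimension and can be negative. We replace its scalar inequality by an operator inequality. The resulting bound is a single semidefinite program and is never below the B-GM bound or the Bayesian symmetric logarithmic derivative (B-SLD) type bound. For any number of parameters, it equals the optimal Bayes risk for all qubit models, all real qutrit models, all qutrit models with a unitary symmetry of order at least four, and an explicit open set of models in every dimension. These classes contain a model in which the Bayesian Nagaoka–Hayashi (B-NH) bound is not attainable. The threshold four is sharp. Moreover, no semidefinite description of the attainable information matrices covers all complex qutrit models or all real four-dimensional models.

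**Index Terms.** Bayesian quantum estimation, Gill–Massar inequality, qutrit, semidefinite programming.

## I. Introduction

For a fixed measurement, the posterior mean minimizes the Bayesian mean-square error. The difficulty in the quantum problem lies in choosing the measurement, because different parameters favor incompatible observables. One therefore looks for computable lower bounds and for the models in which they are attained.

Personick [2] solved the one-parameter problem, and the multiparameter form of his result is the B-SLD-type bound [3]. The B-NH bound [4] improves it through a semidefinite program (SDP). Albarelli, Branford and Rubio [5] solved two-parameter qubit models. Zhao, Yamagata and Suzuki [1] then adapted the Gill–Massar (GM) inequality [6] and solved all qubit models.

Further results are known in point estimation. Yamagata [7] extended the qubit solution to spin factors, whose state spaces are still balls. Two-parameter qutrit models were solved in [8]. Hayashi and Ouyang [9] gave an exact conic formulation. Yamagata and Ikeura [10] gave a convergent SDP hierarchy and certified that the Nagaoka–Hayashi bound is unattainable for some qutrit models.

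Here we introduce the *operator Gill–Massar* (O-GM) *bound*. It improves the main theorem of [1] in every dimension $d\ge3$ (Theorem 3). It is attainable, with no restriction on the number of parameters, for real qutrit models and for qutrit models with a symmetry of order at least four (Theorem 6). It is also attainable for weakly incompatible models in any dimension (Theorem 8). Theorems 10 and 11 show where exactness must stop.

Several tools are borrowed. Optimization over symmetric two-copy operators with positive partial transpose was used for convex roofs by Tóth and Petz [11]. Its failure for general two-qutrit symmetric states is known [12], [13]. Hildebrand [14] proved related exactness results for separable cones with a real $3\times3$ factor. Our nonrepresentability proof adapts the local method of Scheiderer [15] and Fawzi [16]; the additional difficulty is the completeness constraint of a measurement.

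Section II fixes notation and recalls the known bounds. Section III contains the new bound and its analysis, Sec. IV treats two examples, and Sec. V discusses what remains open.

## II. Preliminaries

### A. Problem Settings

Let $\{S_\theta\}$ be a family of states on $\mathbb C^d$, where $\theta\in\mathbb R^n$ has a prior with finite second moments. A bar denotes the prior average, and we translate $\theta$ so that $\overline\theta=0$. A decision consists of a finite positive-operator-valued measure (POVM) and an estimator $\hat\theta$. For a weight $W>0$, its Bayes risk is the mean of $(\hat\theta-\theta)^\top W(\hat\theta-\theta)$. The minimum risk is $\mathcal C_{\rm MI}$. Put
$$R_0=\overline{\theta^\top W\theta},\qquad S=\overline{S_\theta},\qquad D_j=\overline{\theta_jS_\theta}.$$
Restricting to the support of $S$, we assume $S>0$ and $d\geq2$.

For a vector $\psi$, not necessarily normalized, write $\Psi=\psi\psi^\dagger$ and $\langle A\rangle=\langle A\rangle_\psi=\psi^\dagger A\psi$. Refining a POVM cannot increase its optimal risk, so rank-one POVMs $\{\psi_x\psi_x^\dagger\}$ suffice. Inserting the posterior mean gives
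$$\mathcal C_{\rm MI}=R_0-\max_{\sum_x\psi_x\psi_x^\dagger=I}\ \sum_x\frac{Q(\psi_x)}{\langle S\rangle_{\psi_x}},\qquad Q:=\sum_{j,k}W_{jk}\langle D_j\rangle\langle D_k\rangle .\tag{1}$$

The model is *real* if $S$ and all $D_j$ are real in some orthonormal basis. A *symmetry* is a unitary $V$ with $V^\dagger SV=S$ and $Q(V\psi)=Q(\psi)$. This holds, for example, if $VS_\theta V^\dagger=S_{O\theta}$ for a linear map $O$ preserving the prior and the weight. The *order* of $V$ is the least $k\geq1$ for which $V^k$ is scalar, or $\infty$ if there is none.

### B. Bayesian SLD Type and Gill–Massar Bounds

Let $A\circ B=(AB+BA)/2$, and equip the Hermitian matrices with the inner product $(A,B)_S=\operatorname{Tr}S(A\circ B)$. Define $L_j$ by $S\circ L_j=D_j$, and let $K_{jk}=(L_j,L_k)_S$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\sqrt KW\sqrt K$, padded with zeros. The bounds of [2], [3] and of [1] are
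$$\mathcal C_{\rm BSLD}=R_0-\sum_i\mu_i,\qquad \mathcal C_{\rm BGM}=R_0-(d-1)\mu_1 .$$
The main result of [1] is $\mathcal C_{\rm MI}\ge\mathcal C_{\rm BGM}$, with equality for $d=2$.

### C. Bayesian Nagaoka–Hayashi Bound

The bound of [4] is
$$\mathcal C_{\rm BNH}=R_0-\max\sum_{j,k}W_{jk}\bigl(2\operatorname{Tr}X_jD_k-\operatorname{Tr}S\,\mathbb L_{jk}\bigr).\tag{2}$$
The maximum is over Hermitian $X_j$ and Hermitian $\mathbb L_{jk}=\mathbb L_{kj}$ with $[\mathbb L_{jk}]\ge[X_jX_k]$.

## III. New Bayesian Bound

### A. Operator Gill–Massar Inequality

Fix an orthonormal basis $E_0=I,E_1,\dots,E_{d^2-1}$ for $(\cdot,\cdot)_S$. For a POVM $\Pi$ and a real symmetric matrix $G$, define, with $a,b\ge1$,
$$\hat J[\Pi]_{ab}=\sum_x\frac{(E_a,\Pi_x)_S(E_b,\Pi_x)_S}{\operatorname{Tr}S\Pi_x},\qquad \Omega(G)=I\otimes I+\sum_{a,b}G_{ab}E_a\otimes E_b .$$
Let $P_-$ be the projector onto the antisymmetric subspace of $\mathbb C^d\otimes\mathbb C^d$.

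**Lemma 1 (Operator GM inequality).** *Every POVM satisfies $\Omega(\hat J[\Pi])\ge0$ and $P_-\Omega(\hat J[\Pi])\ge0$. The latter operator vanishes exactly when $\Pi$ has rank one.*

*Proof.* Expand each $\Pi_x$ in the basis $E_a$ and use $\sum_x\Pi_x=I$. This gives
$$\Omega(\hat J[\Pi])=\sum_x\frac{\Pi_x\otimes\Pi_x}{\operatorname{Tr}S\Pi_x}.$$
Each $\Pi_x\otimes\Pi_x$ is positive semidefinite and commutes with $P_-$. It vanishes on the antisymmetric subspace exactly when $\operatorname{rank}\Pi_x\le1$. ∎

The trace of $P_-\Omega(\hat J)$ against $S\otimes I$ is $(d-1-\operatorname{Tr}\hat J)/2$. The usual GM inequality is thus one scalar consequence of Lemma 1. We keep the whole operator and define
$$\mathcal J=\{\hat J[\Pi]:\Pi\text{ has rank one}\}\ \subset\ \mathcal G=\{G\ge0:\ \Omega(G)\ge0,\ P_-\Omega(G)=0\}.$$

We next describe these sets dually. A *quartic* is a real-valued linear combination of monomials $\psi_a\psi_b\bar\psi_c\bar\psi_e$. Let $\mathcal P$ be the cone of nonnegative quartics. Let $\Sigma\subset\mathcal P$ consist of the sums of terms $\langle H\rangle^2$ and $|q(\psi)|^2$, with $H$ Hermitian and $q$ a holomorphic quadratic form. Both cones are closed and invariant under invertible linear changes of $\psi$. Every positive semidefinite quadratic form in the entries of $\Psi$ belongs to $\Sigma$.

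Parseval's identity for $\Psi$ reads
$$\sum_{a\ge1}\langle S\circ E_a\rangle^2=\langle I-S\rangle\langle S\rangle.\tag{3}$$
For Hermitian $\Lambda$, put $\phi=\sqrt S\psi$ and $\chi=\sqrt S\Lambda\psi$. Expanding the Hilbert–Schmidt norms gives
$$\langle\Lambda S\Lambda\rangle\langle S\rangle-\langle S\circ\Lambda\rangle^2=\tfrac14\|\sqrt S[\Lambda,\Psi]\sqrt S\|_2^2+\tfrac14\|\chi\phi^\top-\phi\chi^\top\|_2^2\in\Sigma.\tag{4}$$

Each quartic is $F(\psi)=(\psi^{\otimes2})^\dagger\hat F\psi^{\otimes2}$ for a unique Hermitian $\hat F$ supported on the symmetric subspace. For $G\in\mathcal G$, put $\ell_G(F)=\operatorname{Tr}\Omega(G)\hat F$.

**Lemma 2.** *Let $Q$ be any quartic, and set $F_Y=\langle Y\rangle\langle S\rangle-Q$ for Hermitian $Y$. Then*
$$\max_{G\in\mathcal J}\ell_G(Q)=\min_{F_Y\in\mathcal P}\operatorname{Tr}Y,\qquad \max_{G\in\mathcal G}\ell_G(Q)=\min_{F_Y\in\Sigma}\operatorname{Tr}Y.\tag{5}$$
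*If $Y$ attains the first minimum, then $F_Y$ vanishes on the vectors of every maximizing POVM. In particular, its zeros span $\mathbb C^d$.*

*Proof.* Linear functionals $\ell$ on quartics correspond to Hermitian $\Omega$ with $P_-\Omega=0$. The coefficient of $E_a\otimes E_b$ in $\Omega$ is $\ell(\langle S\circ E_a\rangle\langle S\circ E_b\rangle)$. Hence $\Omega$ has the form $\Omega(G)$ exactly when
$$\ell(\langle Y\rangle\langle S\rangle)=\operatorname{Tr}Y\quad\text{for all }Y.\tag{6}$$
In that case, nonnegativity of $\ell$ on all $\langle H\rangle^2$ means $G\ge0$, and nonnegativity on all $|q|^2$ means $\Omega\ge0$. So $\mathcal G$ is the section of the dual cone $\Sigma^*$ defined by (6).

The elements of $\mathcal P^*$ are finite positive combinations of evaluations. After rescaling the vectors, they have the form $F\mapsto\sum_xF(\psi_x)/\langle S\rangle_{\psi_x}$. For these, (6) says $\sum_x\psi_x\psi_x^\dagger=I$. So $\mathcal J$ is the corresponding section of $\mathcal P^*$.

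By (3) and (6), $\operatorname{Tr}G=d-1$ on $\mathcal G$, so both sections are compact. The functional $F\mapsto d\int F/\langle S\rangle$, with the uniform probability measure on the unit sphere, satisfies (6) and is strictly positive on $\mathcal P\setminus\{0\}$. This is Slater's condition for both cones, and conic duality gives (5) with the minima attained. At the optimum of the first problem, $\sum_xF_Y(\psi_x)/\langle S\rangle_{\psi_x}=0$, so every term vanishes. ∎

### B. Operator Gill–Massar Bound

Put $T_{aj}=(E_a,L_j)_S$ for $a\geq1$, and $A=TWT^\top$. Since $\operatorname{Tr}D_j=0$, we have $T^\top T=K$ and
$$Q=\sum_{a,b\geq1} A_{ab}\langle S\circ E_a\rangle\langle S\circ E_b\rangle,\qquad \ell_G(Q)=\operatorname{Tr}AG.$$
Define
$$\mathcal C_{\rm OGM}:=R_0-\max_{G\in\mathcal G}\operatorname{Tr}AG .$$
This is an SDP with blocks of order at most $d^2$, whatever the value of $n$.

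**Theorem 3 (O-GM bound).** *For every model, prior and weight,*
$$\mathcal C_{\rm MI}\ \ge\ \mathcal C_{\rm OGM}\ \ge\ R_0-\sum_{i=1}^{d-1}\mu_i\ \ge\ \max\{\mathcal C_{\rm BGM},\mathcal C_{\rm BSLD}\}.$$
*In particular, $\mathcal C_{\rm OGM}>\mathcal C_{\rm BGM}$ unless $\mu_1=\dots=\mu_{d-1}$.*

*Proof.* The first inequality follows from (1) and $\mathcal J\subset\mathcal G$. Applying $\ell_G$ to (4) with $\Lambda=\sum_{a\geq1}v_aE_a$ gives $v^\top Gv\le|v|^2$. Thus $0\le G\le I$ and $\operatorname{Tr}G=d-1$ on $\mathcal G$. The nonzero eigenvalues of $A$ are the nonzero $\mu_i$, so $\operatorname{Tr}AG\le\mu_1+\dots+\mu_{d-1}$. The rest is immediate. ∎

*Remark 1.* Every pair $S>0$, $A>0$ arises from a model. Take $S_\theta=S+\sum_{a\geq1}\theta_a\,S\circ E_a$ with the uniform prior on a small ball. If its covariance is $\tau^2I$, take $W=A/\tau^4$.

### C. Attainability

By Lemma 2, the bound is attained if an optimal $F_Y\in\mathcal P$ lies in $\Sigma$. The zeros of $F_Y$ contain a basis, and this reduces the question to one about quadratic forms. For $d=3$, put
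$$u=\psi_1\bar\psi_2,\quad v=\psi_2\bar\psi_3,\quad w=\psi_3\bar\psi_1,\qquad \mathcal Z=\{(u,v,w)\in\mathbb C^3:\operatorname{Im}(uvw)=0\}.$$

**Lemma 4.** *Let $F\in\mathcal P$ vanish on a basis $e_1,\dots,e_d$, not necessarily orthonormal. In the coordinates of this basis, $F$ is a real quadratic form in the off-diagonal entries of $\Psi$. For $d=3$, this form $f(u,v,w)$ is unique and is nonnegative on $\mathcal Z$.*

*Proof.* Both $F$ and its gradient vanish at each $e_a$. Hence no monomial of $F$ contains the same index three or more times. Every remaining monomial is a product of two off-diagonal entries. For $d=3$, distinct products are distinct monomials, which gives uniqueness.

A triple with $uvw>0$ is realized by $\psi_1=\sqrt{uvw}/|v|$, $\psi_2=\bar u/\psi_1$, $\psi_3=w/\psi_1$. Since $f$ is even, it is also nonnegative where $uvw<0$. Continuity covers $uvw=0$. ∎

The quartic $|c_1\psi_2\psi_3+c_2\psi_3\psi_1+c_3\psi_1\psi_2|^2$ corresponds to the form
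$$h_c=|c_1v|^2+|c_2w|^2+|c_3u|^2+2\operatorname{Re}(c_1\bar c_2\,vw+c_2\bar c_3\,wu+c_3\bar c_1\,uv).$$
In a decomposition of $F$ into squares, every square vanishes at $e_1,e_2,e_3$. Therefore
$$F\in\Sigma\iff f=(\text{a positive semidefinite form})+(\text{a sum of forms }h_c).\tag{7}$$

**Lemma 5.** *Let $d=3$, and let $N$ be $\operatorname{diag}(1,0,0)$ or $\operatorname{diag}(1,0,-1)$. If $F\in\mathcal P$ is invariant under all $e^{itN}$ and its zeros span $\mathbb C^3$, then $F\in\Sigma$.*

*Proof.* In any basis of zeros, $f$ is nonnegative on the subspaces $u=0$, $v=0$ and $w=0$, because they lie in $\mathcal Z$. We distinguish three cases.

*Case 1: every zero is an eigenvector of $N$.* Choose a basis of zeros. Up to order, $(u,v,w)$ then rotate with frequencies $(1,0,-1)$ or $(1,1,-2)$. Invariance removes all cross terms between $v$ (respectively $w$) and the other two variables. Hence $f$ is a sum of two positive semidefinite forms.

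*Case 2: some zero $\psi'+\psi''$ has exactly two nonzero spectral components.* Then $F$ vanishes on all real combinations of $e_1=\psi'+\psi''$ and $e_2=i(\psi'-\psi'')$. Complete these to a basis of zeros. Evaluating at $e_1+e_2$ gives $f(1,0,0)=0$.

Since $f$ is nonnegative on $v=0$ and on $w=0$, the vector $(1,0,0)$ lies in the kernel of $f$. If $\operatorname{Im}(vw)\ne0$, adding a suitable real number to $u$ moves $(u,v,w)$ into $\mathcal Z$ without changing $f$. So $f\ge0$ on a dense set, and hence everywhere.

*Case 3: some zero has three nonzero spectral components $\psi_+,\psi_0,\psi_-$.* Its orbit
$$\psi_0+\cos t\,(\psi_++\psi_-)+\sin t\,\,i(\psi_+-\psi_-)$$
is a nondegenerate real conic. Take three of its points as a basis, with real rescalings chosen so that its equation is $\psi_1\psi_2+\psi_2\psi_3+\psi_3\psi_1=0$.

Real triples with $uvw>0$ come from real vectors. Thus $f$ vanishes on an open part, hence on all, of the real plane $u+v+w=0$. This plane contains
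$$k_1=(0,1,-1),\qquad k_2=(-1,0,1),\qquad k_3=(1,-1,0).$$
As in Case 2, $k_a$ is $f$-orthogonal to the two complex coordinate axes other than the $a$th. Since $k_1+k_2+k_3=0$, it is $f$-orthogonal to the $a$th axis as well. So the plane lies in the kernel of $f$.

Write $(u,v,w)=x+iy$ with $x,y\in\mathbb R^3$. Set $\sigma=\sum_a x_a$, $m=\sum_a y_a$ and
$$\delta=m^2-2|y|^2=4y_1y_2-(y_3-y_1-y_2)^2 .$$
Then $f$ depends only on $(\sigma,y)$, and $h:=h_{(1,1,1)}=\sigma^2-\delta$. Also
$$\operatorname{Im}(uvw)=B(x)-y_1y_2y_3,\qquad B(x)=y_1x_2x_3+y_2x_3x_1+y_3x_1x_2 .$$
Suppose $h>0$ and $\delta\ne0$. We claim that $B$ takes the value $y_1y_2y_3$ on the plane $\sum_a x_a=\sigma$.

- If $\delta<0$, then $B$ has discriminant $-\delta>0$ on $\sum_a x_a=0$. It is indefinite there, so it takes every real value on each parallel plane.
- If $\delta>0$, the $y_a$ are nonzero and share a sign, which we may take to be positive. At $x_a=\sigma y_a(m-2y_a)/\delta$ we have $B=y_1y_2y_3\,\sigma^2/\delta>y_1y_2y_3$. In the direction $k_3$, $B$ tends to $-\infty$.

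This proves the claim, so $f\ge0$ at all such points. They are dense in $\{h\ge0\}$. The S-lemma [17] states that if a quadratic form $f$ is nonnegative on $\{h\ge0\}$ and the quadratic form $h$ takes a positive value, then $f-\mu h$ is positive semidefinite for some $\mu\ge0$. Now (7) gives $F\in\Sigma$. ∎

We can now prove the main result.

**Theorem 6 (Attainability in qubit and qutrit models).** *For any number of parameters, $\mathcal C_{\rm MI}=\mathcal C_{\rm OGM}$ in each of the following cases:*

1. *$d=2$;*
2. *$d=3$ and the model is real;*
3. *$d=3$ and the model has a symmetry of order at least four, possibly infinite.*

*Proof.* Let $Y$ attain the first minimum in (5), and put $F=F_Y$. It suffices to show $F\in\Sigma$ for one such $Y$.

1) By Lemma 4, $F$ is a quadratic form in $\psi_1\bar\psi_2$. This variable takes every complex value, so the form is positive semidefinite. This recovers the qubit theorem of [1].

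2) Averaging $Y$ with its complex conjugate makes it real. Replacing each effect by its real part preserves all statistics, so after refinement some optimal POVM is real and has rank one. We may therefore apply Lemma 4 in a real basis.

Write $(u,v,w)=x+iy$. Invariance under conjugation gives $f=f_1(x)+f_2(y)$. Since $\mathbb R^3\subset\mathcal Z$, the form $f_1$ is positive semidefinite. Consequently
$$f_2(y)=\langle Y\rangle\langle S\rangle-Q-f_1(x)=\langle Y\rangle\langle S\rangle-|r(\psi)|^2,$$
where the components of $r$ are expectations of real symmetric matrices.

This expression vanishes for real $\psi$. For $\psi=a+ib$ with $a,b$ real, expectations of real symmetric matrices add, so
$$|r(\psi)|\le|r(a)|+|r(b)|=\sqrt{\langle Y\rangle_a\langle S\rangle_a}+\sqrt{\langle Y\rangle_b\langle S\rangle_b}\le\sqrt{\langle Y\rangle_\psi\langle S\rangle_\psi}.$$
Up to the order of its entries, $y=b\times a$, which ranges over $\mathbb R^3$. Hence $f_2$ is positive semidefinite too.

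3) Averaging $Y$ over the compact group generated by the symmetry $V$ makes $F$ invariant. Write $V=\operatorname{diag}(\alpha_1,\alpha_2,\alpha_3)$. A monomial $\psi_a\psi_b\bar\psi_c\bar\psi_e$ can occur in $F$ only if $\alpha_a\alpha_b=\alpha_c\alpha_e$.

Suppose two eigenvalues coincide, say $\alpha_2=\alpha_3$. Since $V^2$ is not scalar, $F$ is invariant under $\operatorname{diag}(e^{it},1,1)$, and Lemma 5 applies.

Otherwise, the only possible nontrivial relations are $\alpha_a^2=\alpha_b^2$ and $\alpha_a^2=\alpha_b\alpha_c$, with distinct indices. Two relations of the first type would make $V^2$ scalar. Two of the second type would make $V^3$ scalar. After relabeling, therefore,
$$F=F_0+\operatorname{Re}(\beta\Psi_{ab}^2)$$
for some $a\ne b$ and $\beta\in\mathbb C$, where $F_0$ is invariant under $U_t=\operatorname{diag}(e^{it},1,e^{-it})$. The quartic
$$F'(\psi)=F_0(\psi)-|\beta||\Psi_{ab}|^2=\min_tF(U_t\psi)$$
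is invariant under $U_t$ and satisfies $0\le F'\le F$. Its zeros span $\mathbb C^3$, so $F'\in\Sigma$ by Lemma 5. Finally, $F-F'=2(\operatorname{Re}(\sqrt\beta\,\Psi_{ab}))^2\in\Sigma$. ∎

For real models the SDP is much smaller. If $S$ is real, define $\mathcal J_{\mathbb R}$ like $\mathcal J$, using real rank-one POVMs and a basis $E_a$ of the real symmetric matrices only.

**Corollary 7.** *For real $S$ and $d\le3$,*
$$\mathcal J_{\mathbb R}=\{G\ge0:\ P_-\Omega(G)=0\}.$$
*Thus the optimal Bayes risk of a real qutrit model is the value of an SDP in one $5\times5$ matrix with six linear constraints. It is attained by a POVM with at most four outcomes.*

*Proof.* One inclusion is Lemma 1. For $G$ on the right, $\Omega(G)$ is invariant under both partial transpositions and under multiplication by the swap. It is therefore a totally symmetric real tensor. It defines a functional on real quartic forms that is nonnegative on squares.

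By Hilbert's theorem [18], nonnegative real quartic forms in at most three variables are sums of squares. The functional is thus a positive combination of evaluations, and $G\in\mathcal J_{\mathbb R}$ as in Lemma 2. Real POVMs suffice by the proof of Theorem 6.

For $d=3$, the constraint is the vanishing of a real symmetric $3\times3$ matrix. Following Pataki [19], take a maximizer $G$ that is an extreme point. If its rank were at least four, the symmetric matrices supported on its range would have dimension at least $10>6$, contradicting extremality. So $\operatorname{rank}G\le3$.

The effects of a POVM realizing $G$ lie in the span of $I$ and the matrices $\sum_av_aE_a$ with $v\in\operatorname{ran}G$. This span has dimension at most four. The sum in (1) is linear in reweightings $c_x\ge0$ with $\sum_xc_x\Pi_x=I$. An optimal vertex of this polytope has at most four nonzero weights. ∎

*Remark 2.* Four outcomes can be necessary. Take $S=I/3$ and $Q\propto\sum_{a<b}(\operatorname{Re}\Psi_{ab})^2$. This sum is at most $|\psi|^4/3$, with equality only for $\psi\propto(1,\pm1,\pm1)$. These four directions support a POVM, and no three of them do.

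*Remark 3.* The bound is also exact for $d=3$, $n=2$, the case treated in point estimation in [8]. Take $W=I$ by a linear change of parameters. Then $F_Y=\det\Phi(\Psi)$, where $\Phi(\Psi)$ is the positive semidefinite $2\times2$ matrix with diagonal $\langle Y\rangle,\langle S\rangle$ and off-diagonal entry $\langle D_1+iD_2\rangle$. Positive maps $M_3\to M_2$ are decomposable [20], so $\Phi(\Psi)=\sum_kb_kb_k^\dagger$ with each $b_k$ linear or antilinear in $\psi$. Hence $F_Y=\sum_{k<l}|\det(b_k,b_l)|^2\in\Sigma$.

We turn to arbitrary dimension. Let $s$ be the smallest eigenvalue of $S$, and put $\kappa=\|S\|/s$.

**Theorem 8 (Attainability in every dimension).** *Suppose some decision measures an orthonormal basis, has estimates satisfying $|W^{1/2}(\hat\theta(a)-\hat\theta(b))|\ge\gamma_0>0$ for $a\ne b$, and has risk at most*
$$\mathcal C_{\rm BSLD}+\frac{s\gamma_0^2}{400\kappa^3}.$$
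*Then $\mathcal C_{\rm MI}=\mathcal C_{\rm OGM}$, and a projective measurement is optimal among all POVMs.*

The hypothesis holds on a neighborhood of any data $(S,D_j,W)$ whose $L_j$ commute and have simple joint spectrum.

*Proof.* Take $W=I$ by a linear change of parameters. A projective decision is a commuting Hermitian tuple $(\Lambda_j)$, and its risk is
$$\mathcal C_{\rm BSLD}+\sum_j(L_j-\Lambda_j,L_j-\Lambda_j)_S.$$
Let $\Lambda^0$ be the given tuple, and let $\varepsilon^2\le s\gamma_0^2/(400\kappa^3)$ be its excess over $\mathcal C_{\rm BSLD}$. Let $\Lambda$ minimize the risk among commuting tuples. Denote the joint eigenvectors and eigenvalues of the two tuples by $(e_a^0,\xi^{0,a})$ and $(e_a,\xi^a)$. The triangle inequality gives
$$\sum_{a,b}|e_a^\dagger e_b^0|^2\,|\xi^a-\xi^{0,b}|^2=\sum_j\|\Lambda_j-\Lambda_j^0\|_2^2\le4\varepsilon^2/s.$$
By Birkhoff's theorem on doubly stochastic matrices, some matching of the two spectra has total squared distance at most $4\varepsilon^2/s$. Hence
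$$\gamma:=\min_{a\ne b}|\xi^a-\xi^b|\ge\gamma_0-2\sqrt2\,\varepsilon/\sqrt s\ge\tfrac{17}{20}\gamma_0.$$

Put $N_j=S\circ(L_j-\Lambda_j)$ and $\nu^2=\sum_j\|N_j\|_2^2$. Then $\nu\le\sqrt{\kappa s}\,\varepsilon\le s\gamma/(17\kappa)$. Work in the basis $e_a$. Stationarity under changes of the eigenvalues and of the basis gives
$$(N_j)_{aa}=0,\qquad \sum_j(N_j)_{cb}(\xi_j^b-\xi_j^c)=0.\tag{8}$$
Set $Y=\sum_j(\Lambda_jS\Lambda_j+2N_j\circ\Lambda_j)$. The risk of $\Lambda$ is $R_0-\operatorname{Tr}Y$, so by (5) it suffices to prove $F_Y\in\Sigma$.

Let $Z$ be the off-diagonal part of $\Psi$, and let $C_j=[\Lambda_j,\Psi]=[\Lambda_j,Z]$. Expand $F_Y$ using $D_j=S\circ\Lambda_j+N_j$ and (4). Apart from a sum of terms $|q|^2$, it equals
$$\sum_j\Bigl(\tfrac14\|\sqrt SC_j\sqrt S\|_2^2+2\operatorname{Re}\operatorname{Tr}(N_jC_jS\Psi)-(\operatorname{Tr}N_jZ)^2\Bigr).\tag{9}$$
The diagonal of $\Psi$ contributes to the middle trace the quantity
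$$\sum_{j,a,b,c}(N_j)_{cb}(\xi_j^b-\xi_j^a)\Psi_{ba}S_{ac}\Psi_{cc}=\sum_{j,c}(N_jZ)_{cc}(C_jS)_{cc},$$
where we used $\Psi_{ba}\Psi_{cc}=\Psi_{bc}\Psi_{ca}$ and (8). With this substitution, (9) is a quadratic form in $Z$ alone.

Evaluate this form at an arbitrary Hermitian $Z$ with zero diagonal. Put $\rho^2=\sum_j\|C_j\|_2^2$, so that $\rho\ge\gamma\|Z\|_2$. By the Cauchy–Schwarz inequality, the value is at least
$$\tfrac14s^2\rho^2-4\kappa s\nu\rho\|Z\|_2-\nu^2\|Z\|_2^2\ \ge\ s^2\rho^2\Bigl(\tfrac14-\tfrac4{17}-\tfrac1{289}\Bigr)\ \ge\ 0.$$
The form is positive semidefinite, so $F_Y\in\Sigma$. ∎

### D. Limits of Attainability

**Lemma 9.** *For $k=2$ and for $k=3$, there is $F\in\mathcal P\setminus\Sigma$ on $\mathbb C^3$ that vanishes on the standard basis and is invariant under a coordinate permutation of order $k$. For such an $F$, the polynomial $F(1,z_2,z_3)$ is not a sum of squares of real polynomials in the real and imaginary parts of $z_2,z_3$.*

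*Proof.* We exhibit an invariant real subspace $\mathcal E$ of the $(u,v,w)$-space, an invariant quadratic form $f_0$ on $\mathcal E$, and points $P_i\in\mathcal E$, such that
$$f_0\ge0\text{ on }\mathcal E\cap\mathcal Z,\qquad \sum_if_0(P_i)<0,\qquad\sum_ih_c(P_i)\ge0\text{ for all }c.$$

For $k=2$, exchanging $\psi_1$ and $\psi_2$ acts by $(u,v,w)\mapsto(\bar u,\bar w,\bar v)$. Take
$$\mathcal E=\{v,w\in\mathbb R,\ \operatorname{Im}u=v-w\},\qquad f_0=vw.$$
On $\mathcal E$ we have $\operatorname{Im}(uvw)=(v-w)vw$, which gives the first condition. The points $(2i,1,-1)$, $(0,1,1)/\sqrt2$ and $(2,0,0)$ give $\sum f_0=-\frac12$ and
$$\sum_ih_c(P_i)=|c_1-c_2|^2+\tfrac12|c_1+c_2+4ic_3|^2.$$

For $k=3$, the permutation acts cyclically on $(u,v,w)$. Take
$$\mathcal E=\Bigl\{x+re^{i\pi/6}(1,1,1):\ r\in\mathbb R,\ x\in\mathbb R^3,\ \textstyle\sum_a x_a=0\Bigr\},\qquad f_0=|x|^2-4r^2.$$
On $\mathcal E$ we have $\operatorname{Im}(uvw)=-rf_0/4$, which gives the first condition. Take the points $k_1,k_2,k_3$ of Lemma 5 and $\sqrt3e^{i\pi/6}(1,1,1)$. Then $\sum f_0=-6$. The Hermitian form $\sum h_c$ is circulant, with diagonal entry $5$ and off-diagonal entry $3e^{i\pi/3}-1$. Its eigenvalues are $6,0,9$.

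In either case, extend $f_0$ by orthogonal projection onto $\mathcal E$, and put
$$f(P)=f_0(P)+\eta|P|^2+M\operatorname{dist}(P,\mathcal E)^2.$$
Choose $\eta>0$ so small that $\sum_if(P_i)<0$. By compactness of the unit sphere, $f\ge0$ on $\mathcal Z$ for large $M$. So $F=f(u,v,w)$ is an invariant element of $\mathcal P$, and (7) shows $F\notin\Sigma$.

Now suppose $F(1,z_2,z_3)=g\cdot g$ for a real polynomial vector $g$, where the dot is bilinear. Comparing degrees shows that $g$ is real-affine in each of $z_2,z_3$. Also $g(0)=0$. Thus
$$g=2\operatorname{Re}(a_1z_2+a_2z_3+a_3z_2\bar z_3+b\,z_2z_3)$$
for complex vectors $a_1,a_2,a_3,b$. Since $F$ has no monomial of holomorphic degree above two,
$$b\cdot b=b\cdot a_1=b\cdot a_2=b\cdot a_3=b\cdot\bar a_3=0.$$
It follows that $\bar b\cdot g$ is holomorphic. If $b\ne0$, the projection of $g$ onto the span of $\operatorname{Re}b$ and $\operatorname{Im}b$ has squared length $2|\bar b\cdot g|^2/|b|^2$. The remaining part of $g$ (all of $g$ if $b=0$) is real-linear in $(u,v,w)=(\bar z_2,z_2\bar z_3,z_3)$. Homogenizing gives $F\in\Sigma$, a contradiction. ∎

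**Theorem 10.** *For $k=2$ and for $k=3$, there is a qutrit model with a symmetry of order $k$ for which $\mathcal C_{\rm MI}>\mathcal C_{\rm OGM}$.*

*Proof.* Take $F$ from Lemma 9 and $S=I/3$. Write
$$F=\langle Y\rangle\langle S\rangle-\sum_{a,b\ge1}A_{ab}\langle S\circ E_a\rangle\langle S\circ E_b\rangle .$$
By (3) we may assume $A>0$. By averaging, we may assume that both terms are invariant. Remark 1 supplies a model with these data. Since $F\geq0$ vanishes on the standard basis, both this basis and $Y$ are optimal.

If the bound were attained, (5) would give $Y'$ with $\operatorname{Tr}Y'=\operatorname{Tr}Y$ and $F_{Y'}\in\Sigma$. Both $F$ and $F_{Y'}$ would vanish, with their gradients, at every $e_a$. This forces $(Y-Y')e_a=0$ for all $a$. So $F=F_{Y'}\in\Sigma$, a contradiction. ∎

One might hope to remove the gap by using a better feasible set than $\mathcal G$. Recall that a *projected spectrahedron* is an affine image of the feasible set of a finite SDP.

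**Theorem 11.** *The set $\mathcal J$ is a projected spectrahedron for every $S>0$ if and only if $d=2$. The set $\mathcal J_{\mathbb R}$ is a projected spectrahedron for every real $S>0$ if and only if $d\le3$.*

*In the remaining dimensions there is an $S$ for which no compact projected spectrahedron, used in place of $\mathcal G$, gives $\mathcal C_{\rm MI}$ for all $A>0$.*

*Proof.* The proof of Theorem 6(1) applies to every quartic $Q$, so $\mathcal J=\mathcal G$ for $d=2$. Corollary 7 covers the real case $d\le3$.

In the other cases, fix a nonnegative quartic $F$ that vanishes at $e_2,\dots,e_d$ and for which $F(e_1+z)$, $z\perp e_1$, is not a sum of squares. In the complex case, use Lemma 9 on the first three coordinates. In the real case, use the Choi–Lam form [21]
$$\psi_1^4+\psi_2^2\psi_3^2+\psi_3^2\psi_4^2+\psi_4^2\psi_2^2-4\psi_1\psi_2\psi_3\psi_4,$$
which is nonnegative and is not a sum of squares. We write out the complex case. The real case is identical, with orthogonal matrices in place of unitaries.

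*Step 1: a finite space of squares.* Let $S\propto\operatorname{diag}(\eta,1,\dots,1)$, with $\eta>0$ to be chosen. Suppose $\mathcal J$ is an affine image of an affine section of a positive semidefinite cone. After restricting to a subspace, the section contains a positive definite matrix. By SDP duality, every affine function that is nonnegative on $\mathcal J$ pulls back to
$$M\mapsto c+\operatorname{Tr}BM=c+\|B^{1/2}M^{1/2}\|_2^2,\qquad c\ge0,\ B\ge0.$$
For each unitary $U$, choose semialgebraically a preimage $M(U)$ of the matrix $\hat J$ of the basis $\{Ue_a\}$. Let $\mathcal U$ be the span of $1$ and the entries of $M(U)^{1/2}$. For every $\tilde F\in\mathcal P$, the function
$$U\mapsto\sum_a\frac{\tilde F(Ue_a)}{\langle S\rangle_{Ue_a}}\tag{10}$$
is then a sum of squares of elements of $\mathcal U$.

Semialgebraic functions are analytic on a dense open set. Choose $U_0$ in such a set for $\mathcal U$, close enough to $I$ that $p_a=\langle S\rangle_{U_0e_a}$ satisfy $p_1/p_a\le2\eta$ for $a\ge2$.

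*Step 2: rescaling.* Put $\Gamma(z)=ze_1^\dagger-e_1z^\dagger$ and $B_t=\operatorname{diag}(t,1,\dots,1)$. Let $\varphi_t(z)$ be (10) with $\tilde F(\psi)=F(B_tU_0^\dagger\psi)$ and $U=U_0e^{\Gamma(z)}$. As $t\to0$,
$$B_te^{t\Gamma(z)}e_1=t(e_1+z)+O(t^3),\qquad B_te^{t\Gamma(z)}e_a=e_a-t^2\bar z_a(e_1+z/2)+O(t^3)\quad(a\ge2).$$
Since $F$ and its gradient vanish at $e_2,\dots,e_d$, we obtain, locally uniformly,
$$p_1t^{-4}\varphi_t(tz)\longrightarrow F(e_1+z)+\sum_{a\ge2}\frac{p_1}{p_a}H_a(z).\tag{11}$$
Here $H_a$ is half the Hessian of $F$ at $e_a$, evaluated on $\bar z_a(e_1+z/2)$. It has degree at most four and does not depend on $\eta$ or $U_0$.

*Step 3: the limit is a sum of squares.* View $\mathcal U$ as a space of analytic germs in $z$. Choose a basis $g_i$ whose lowest-order homogeneous parts $g_i^0$, of degrees $m_i$, are linearly independent. Then $g_i^t(z):=t^{-m_i}g_i(tz)$ tends to $g_i^0(z)$.

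The left side of (11) is $\sum_{i,j}(M_t)_{ij}g_i^tg_j^t$ for some $M_t\ge0$. The $L^2$ Gram matrices of the $g_i^t$ on the unit ball tend to a positive definite matrix. Integrating over the ball therefore shows that $M_t$ is bounded. A convergent subsequence expresses the right side of (11) as a sum of squares of polynomials.

The sums of squares form a closed cone among polynomials of degree at most four, and $F(e_1+z)$ lies outside it. For small $\eta$ this is a contradiction.

Finally, suppose a compact convex set $\mathcal G'$ gives $\mathcal C_{\rm MI}$ for all $A>0$. The support functions of $\mathcal G'$ and $\mathcal J$ then agree near $A=I$, so the faces exposed by $I$ coincide. That face of $\mathcal J$ is all of $\mathcal J$, because its trace is constant. Hence $\mathcal J=\mathcal G'\cap\{\operatorname{Tr}G=d-1\}$, and $\mathcal G'$ cannot be a projected spectrahedron. ∎

## IV. Examples

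### A. Model One

The first example of [1] is $S_\theta=(I+\theta_1\sigma_1+\theta_2\sigma_2)/d$, with the Pauli matrices in the upper-left block. The weight is $W=I$, and the prior covariance is $\tau^2I$ with $\tau^2=5/12$. For $Y=(\tau^4/d)\operatorname{diag}(1,1,0,\dots,0)$,
$$F_Y=\frac{\tau^4}{d^2}\Bigl[(|\psi_1|^2-|\psi_2|^2)^2+\sum_{a\le2<b}|\psi_a\psi_b|^2\Bigr]\in\Sigma.$$
This vanishes on an eigenbasis of $\sigma_1$. Hence, for every $d$,
$$\mathcal C_{\rm MI}=\mathcal C_{\rm OGM}=\frac56-\frac{25}{72d},\qquad\text{whereas}\qquad\mathcal C_{\rm BGM}=\frac56-\frac{25(d-1)}{72d}.$$

### B. Model Two

Let $\lambda_j$ be the Gell-Mann matrices, and take
$$S_\theta=\tfrac13\Bigl(I+\sum_{j=1}^7\theta_j\lambda_j\Bigr),\qquad W=\operatorname{diag}(1,1,1,\tfrac14,\tfrac14,\tfrac14,\tfrac14).$$
The prior is uniform on a small ball, with covariance $\tau^2I$. The table lists $R_0-\mathcal C$ in units of $\tau^4/3$. A smaller entry means a tighter bound.

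| B-SLD | B-GM | B-NH | O-GM | Optimum |
|---|---|---|---|---|
| $8$ | $4$ | $\ge1901/900>2.11$ | $2$ | $2$ |

The first two entries follow from $K=\frac23\tau^4I$. Write $\psi=(\phi,\chi)\in\mathbb C^2\oplus\mathbb C$. Then $Q=\frac{\tau^4}3|\phi|^2\langle S\rangle$, so (6) gives the last two entries.

For the B-NH entry we construct a feasible point of (2). Introduce real variables $\hat\theta=\tau^2W^{-1/2}\eta$. Put $\xi=(\eta_1,\eta_2,\eta_3)$, $\Xi=\xi\cdot\sigma$ and $\zeta=(\eta_4-i\eta_5,\ \eta_6-i\eta_7)^\top$. The group $U(2)\times U(1)$ acts by
$$(\phi,\chi,\Xi,\zeta)\mapsto(U\phi,\ e^{it}\chi,\ U\Xi U^\dagger,\ e^{-it}U\zeta).$$
The polynomials that are linear in $\psi$ and affine in $\eta$ form a 24-dimensional representation $\mathcal B$. It has three isotypic components with multiplicity greater than one, generated by
$$(\phi,\ \Xi\phi,\ \zeta\chi),\qquad(\chi,\ \zeta^\dagger\phi),\qquad(\xi\chi,\ \zeta^\dagger\sigma\phi).$$
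The other four components have multiplicity one. They are the spin-$\frac32$ part of $\xi\otimes\phi$, the symmetric and antisymmetric parts of $\zeta\otimes\phi$, and $\bar\zeta\chi$. Their squared norms are
$$\tfrac23|\xi|^2|\phi|^2,\qquad \tfrac12(|\zeta|^2|\phi|^2\pm|\zeta^\dagger\phi|^2),\qquad|\zeta|^2|\chi|^2.$$

Define a linear functional $\omega$ on the span of the products $b\overline{b'}$, with $b,b'\in\mathcal B$. First average over the group, then assign the following values to the resulting linearly independent invariants. Complex conjugates receive the same values.

| Invariant | Value | Invariant | Value |
|---|---|---|---|
| $\phi^\dagger\phi$ | $2$ | $\lvert\xi\rvert^2\lvert\phi\rvert^2$ | $25/18$ |
| $\lvert\chi\rvert^2$ | $1$ | $\lvert\zeta\rvert^2\lvert\chi\rvert^2$ | $2/25$ |
| $\phi^\dagger\Xi\phi$ | $5/3$ | $\lvert\xi\rvert^2\lvert\chi\rvert^2$ | $2/9$ |
| $\phi^\dagger\zeta\chi$ | $2/5$ | $\lvert\zeta\rvert^2\lvert\phi\rvert^2$ | $33/100$ |
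| $\phi^\dagger\Xi\zeta\chi$ | $1/3$ | $\lvert\zeta^\dagger\phi\rvert^2$ | $4/25$ |

We use the identity $\sum_j|\zeta^\dagger\sigma_j\phi|^2=2|\zeta|^2|\phi|^2-|\zeta^\dagger\phi|^2$. Under $\omega$, the Gram matrices of the three isotypic components are
$$\frac12\begin{pmatrix}2\\5/3\\2/5\end{pmatrix}\begin{pmatrix}2\\5/3\\2/5\end{pmatrix}^{\!\top},\qquad\begin{pmatrix}1&2/5\\2/5&4/25\end{pmatrix},\qquad\begin{pmatrix}2/9&1/3\\1/3&1/2\end{pmatrix}.$$
All three are positive semidefinite, and the other four squared norms have positive values. By Schur's lemma, $\omega(|b|^2)\ge0$ for all $b\in\mathcal B$.

Since $\omega(\Psi)=I$, a Schur complement shows that $X_j=\omega(\hat\theta_j\Psi)$ and $\mathbb L_{jk}=\omega(\hat\theta_j\hat\theta_k\Psi)$ are feasible in (2). In units of $\tau^4/3$, their objective value is
$$\omega\bigl(2\phi^\dagger\Xi\phi+2\operatorname{Re}(\phi^\dagger\zeta\chi)-|\eta|^2|\psi|^2\bigr)=\frac{10}3+\frac45-\frac{25}{18}-\frac2{25}-\frac29-\frac{33}{100}=\frac{1901}{900}.$$
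Thus $\mathcal C_{\rm BNH}<\mathcal C_{\rm OGM}=\mathcal C_{\rm MI}$ in this model.

## V. Discussion and Outlook

The scalar GM inequality is complete for qubits because their antisymmetric subspace is one-dimensional. Its operator form gives the exact Bayes risk for real qutrit models, for sufficiently symmetric qutrit models, and for weakly incompatible models in every dimension.

Theorem 6 also applies to collective measurements on two copies of a qubit. Measuring singlet against triplet first loses no information, and the triplet outcome leaves a qutrit model with an updated prior. This model is real if the Bloch vectors lie in a plane through the origin. It has a symmetry of infinite order if the states, prior and weight are covariant under rotations about an axis.

We do not claim that the O-GM bound dominates the B-NH bound outside the classes where it is exact. It would be useful to compare the two there, and to determine the largest relative gap of the O-GM bound over all complex qutrit models.

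## References

[1] K.-H. Zhao, K. Yamagata, and J. Suzuki, "Bayesian Gill-Massar bound: An attainable lower bound for qubit parameter estimation," arXiv:2607.07031.

[2] S. D. Personick, "Application of quantum estimation theory to analog communication over quantum channels," *IEEE Trans. Inf. Theory* 17, 240 (1971).

[3] J. Rubio and J. Dunningham, "Bayesian multiparameter quantum metrology with limited data," *Phys. Rev. A* 101, 032114 (2020).

[4] J. Suzuki, "Bayesian Nagaoka-Hayashi bound for multiparameter quantum-state estimation problem," *IEICE Trans. Fundamentals* E107-A (2024).

[5] F. Albarelli, D. Branford, and J. Rubio, "Measurement incompatibility in Bayesian multiparameter quantum estimation," arXiv:2511.16645.

[6] R. D. Gill and S. Massar, "State estimation for large ensembles," *Phys. Rev. A* 61, 042312 (2000).

[7] K. Yamagata, "An attainable Gill-Massar-type bound for spin-factor models," arXiv:2609.23020.

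[8] "Exact precision limits in two-parameter quantum estimation via the Peres-Horodecki criterion," arXiv:2612.50006.

[9] M. Hayashi and Y. Ouyang, "Tight Cramér-Rao type bounds for multiparameter quantum metrology through conic programming," *Quantum* 7, 1094 (2023).

[10] K. Yamagata and W. Ikeura, "Efficient numerical measurement design and certified risk bounds for multiparameter quantum estimation," arXiv:2611.19814.

[11] G. Tóth and D. Petz, "Extremal properties of the variance and the quantum Fisher information," *Phys. Rev. A* 87, 032324 (2013).

[12] G. Tóth and O. Gühne, "Entanglement and permutational symmetry," *Phys. Rev. Lett.* 102, 170503 (2009).

[13] C. Marconi, A. Aloy, J. Tura, and A. Sanpera, "Entangled symmetric states and copositive matrices," *Quantum* 5, 561 (2021).

[14] R. Hildebrand, "Semidefinite descriptions of low-dimensional separable matrix cones," *Linear Algebra Appl.* 429, 901 (2008).

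[15] C. Scheiderer, "Spectrahedral shadows," *SIAM J. Appl. Algebra Geom.* 2, 26 (2018).

[16] H. Fawzi, "The set of separable states has no finite semidefinite representation except in dimension 3×2," *Commun. Math. Phys.* 386, 1319 (2021).

[17] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Rev.* 49, 371 (2007).

[18] D. Hilbert, "Über die Darstellung definiter Formen als Summe von Formenquadraten," *Math. Ann.* 32, 342 (1888).

[19] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.* 23, 339 (1998).

[20] S. L. Woronowicz, "Positive maps of low dimensional matrix algebras," *Rep. Math. Phys.* 10, 165 (1976).

[21] M.-D. Choi and T.-Y. Lam, "Extremal positive semidefinite forms," *Math. Ann.* 231, 1 (1977).
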